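# Conditional Hardness of Calibrating Confidence Bounds for Aggregated Effects via Learning With Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous confidence bounds for subset sums of $m$ independent effects depend on one number: a quantile of the largest normalized Gaussian subset sum over a family defined by packing constraints. We study the cost of computing this critical value. Our lower bounds use unit variances and two constraints with large integer coefficients, and they are conditional on the hardness of Learning With Errors (LWE). If LWE requires exponential time, then no polynomial-time calibration can guarantee a coverage between 1% and 99%. Under the same assumption, relative accuracy $\epsilon$ cannot be reached in time $\mathrm{poly}\cdot\exp\big(o(\sqrt{\epsilon^{-1}\log m}/\log(1/\epsilon))\big)$. We also prove, unconditionally, that time $\mathrm{poly}\cdot\exp\big(O(\sqrt{\epsilon^{-1}\log(m/\epsilon)})\big)$ suffices for a randomized algorithm, for arbitrary variances and any fixed number of constraints. For $m\ge1/\epsilon$ the two exponents differ by a factor $O(\log(1/\epsilon))$.

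## 1. Introduction

An analyst who examines many subgroups, studies or benchmarks often reports the total effect over a subset chosen after seeing the data. Xu, Qian, Yin and Wang (2026) protect such reports with a procedure called SubsetMaxT. It draws Gaussian multipliers, maximizes a normalized subset sum for each draw, and uses an empirical quantile of the maxima as the critical value. The admissible subsets are described by nonnegative linear constraints.

The maximization is the expensive step. Xu et al. give a fully polynomial-time approximation scheme (FPTAS) under a cardinality constraint. Their Remark G.3 places the limit of this approach at two general constraints, where the knapsack problem has no FPTAS unless P = NP.

That argument leaves the cost of calibration open. The bootstrap maximizes only centered Gaussian objectives, and the analyst needs only a quantile of the maximum. The yes- and no-instances of the classical knapsack reduction may differ by a single feasible set. Adding one set changes the coverage at critical value $c$ by at most a Gaussian tail at $c$, which is negligible for large families. Worst-case hardness therefore does not exclude a fast solver for bootstrap instances, or a method that avoids optimization altogether.

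We rule out both, assuming the hardness of LWE. We construct two distributions over two-constraint systems that are computationally indistinguishable. The first describes exactly the subsets of size at most $k-1$. The second also admits so many subsets of size $k$ that, for almost every Gaussian draw, one of them is nearly as good as the $k$ largest coordinates. When $k$ is slightly below $\log^2m$, the two laws of the maximum barely overlap. A critical value that is valid for the second system then has coverage tending to one on the first.

The Gaussian multipliers do help, however. We give an algorithm showing that, for a fixed number of constraints, calibration takes time $e^{O(1/\epsilon)}$ times a fixed polynomial. For worst-case objectives such a running time would imply FPT = W[1].

**Contributions.** We (i) show that, if LWE requires exponential time, no polynomial-time calibration of two-constraint families keeps the coverage away from both zero and one (Theorem 4.2); (ii) prove lower bounds for approximating the critical value under polynomial and exponential hardness of LWE (Theorem 4.3); and (iii) give an unconditional approximation scheme for a fixed number of constraints, whose exponent matches the lower bound up to a logarithmic factor (Theorem 5.1 and Corollary 5.2).

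## 2. Related Work

With worst-case profits, the $d$-constraint knapsack problem can be approximated in time $m^{O(d/\epsilon)}$ (Frieze & Clarke, 1984). For $d=2$ there is no FPTAS unless P = NP (Korte & Schrader, 1981), and no scheme with time $f(\epsilon)\cdot\mathrm{poly}$ unless FPT = W[1] (Kulik & Shachnai, 2010). Doron-Arad et al. (2024) give lower bounds for larger $d$. Bringmann et al. (2026) reach time $m^{1/(2\epsilon)+O(1)}$ for $d=2$ and tie this exponent to $k$-SUM. We borrow from this literature the encoding of an equation by two packing constraints. Its lower bounds concern adversarial profits.

With random profits, one adversarial constraint can be handled in expected polynomial time (Beier & Vöcking, 2004). Hardness results in smoothed analysis use small perturbations of adversarial profits (Beier & Vöcking, 2006), whereas bootstrap multipliers are pure noise. When the constraints are also random and their number is fixed, branch-and-bound is polynomial with good probability (Dey et al., 2021; Borst et al., 2021). Borst et al. bound the tree size by $m^{O(d)}e^{O(\sqrt{mG})}$, where $G$ is the integrality gap. Our count of near-optimal sets has a similar square-root form. It allows adversarial constraints, and the expected maximum takes the place of $\sqrt m$. Its proof combines the isolation idea of Mulmuley et al. (1987), the shattering lemma of Pajor (1985), and the random-weight counting bound of Barvinok and Samorodnitsky (2007).

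LWE is due to Regev (2009). Lattice assumptions have been used to show hardness of learning Gaussian mixtures (Bruna et al., 2021) and of finding good solutions to random partitioning problems (Vafa & Vaikuntanathan, 2025). Our target is instead a quantile of a fully specified distribution. The reduction uses the contrast between genuine and uniform keys in Regev's cryptosystem and the short-secret transformation of Applebaum et al. (2009). It also uses the treatment of carries as noise by Lyubashevsky et al. (2010) and the hashing property of subset sums (Impagliazzo & Naor, 1996).

## 3. Calibration as a Computational Problem

An instance $\mathcal I$ consists of rational standard errors $\sigma_1\ge\dots\ge\sigma_m>0$, a matrix $A\in\mathbb Z_{\ge0}^{d\times m}$ and a vector $b\in\mathbb Z_{\ge0}^d$, with $m\ge2$ and $d\ge1$. Its binary length is $|\mathcal I|$. The admissible family is
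$$\mathcal A=\{S\subseteq[m]:S\ne\varnothing,\ A\mathbf 1_S\le b\}.$$
We assume that every singleton is admissible, since other indices can be deleted. For $\omega\in\mathbb R^m$ put $T(\varnothing)=0$ and
$$T(S)=\frac{\sum_{i\in S}\sigma_i\omega_i}{\sqrt{\sum_{i\in S}\sigma_i^2}},\qquad M(\omega)=\max_{S\in\mathcal A\cup\{\varnothing\}}T(S).$$
Let $F$ be the distribution function of $M$ under $\omega\sim N(0,I_m)$, and let $c(u)$ be its $u$-quantile. If the estimates $\hat\theta_i\sim N(\theta_i,\sigma_i^2)$ are independent and $c\ge0$, then $F(c)$ is exactly the probability that
$$\sum_{i\in S}\theta_i\ \ge\ \sum_{i\in S}\hat\theta_i-c\sqrt{\sum_{i\in S}\sigma_i^2}\qquad\text{for all }S\in\mathcal A.$$
We therefore call $F(c)$ the coverage of $c$.

Fix $\alpha\in(0,1/2)$ and write $c^*=c(1-\alpha)$. An *$\epsilon$-calibration* is a randomized algorithm whose output satisfies $c^*\le\hat c\le(1+\epsilon)c^*$ with probability at least $0.9$. Constants may depend on $\alpha$. We write $x(S)=\sum_{i\in S}x_i$.

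### 3.1. Hardness Assumptions

For a dimension $n$, let $q$ be the least prime with $q\ge n^6$, and draw a secret $\mathbf s$ uniformly from $\mathbb Z_q^n$. An LWE sample is $(\mathbf a,\langle\mathbf a,\mathbf s\rangle+e)\in\mathbb Z_q^{n+1}$. Here $\mathbf a$ is uniform and $e$ is an independent $N(0,n)$ variable rounded to the nearest integer.

A *distinguisher* receives polynomially many independent samples, which are either all LWE samples with the same secret or all uniform. Its acceptance probabilities in the two cases must differ by at least $1/3$ for all large $n$.

- **Polynomial LWE assumption.** No distinguisher runs in time $n^{O(1)}$.
- **Exponential LWE assumption.** For some $\delta>0$, no distinguisher runs in time $O(2^{\delta n})$.

Regev (2009) gives a polynomial-time, dimension-preserving quantum reduction to this problem from approximating the length of a shortest lattice vector within a polynomial factor. Each assumption thus follows from the corresponding worst-case quantum hardness of that lattice problem.

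## 4. Lower Bounds

In this section a *two-constraint instance* has $d=2$ and $\sigma_1=\dots=\sigma_m=1$.

### 4.1. Reduction from Learning With Errors

Put $L=\log m$. We consider integers $n,k,m$ with $n\to\infty$ and
$$k\le n^3,\qquad 10^4\log k\le L\le k,\qquad 10^4\,n\log n\le\sqrt{kL}.\tag{1}$$
Let $\mathcal A_0=\{S:1\le|S|\le k-1\}$. We mark the quantities belonging to this family, with unit variances, by the subscript $0$.

**Proposition 4.1** (Indistinguishable families). *Under (1), a randomized map running in time $m^{O(1)}$ turns $n+k^5$ samples into a two-constraint instance with $|\mathcal I|\le m^2$. With probability $1-o(1)$ the instance has the following property.*

*(i) If the samples are LWE samples, then $\mathcal A=\mathcal A_0$.*

*(ii) If the samples are uniform, then $\mathbb P_\omega\big(M\ge(1+0.3/k)M_0\big)\ge1-k^{-2}$.*

The proof is in Appendix B. The constraints admit every set of size below $k$, and they admit a set of size $k$ only if its weights have a prescribed sum. Weights built from LWE samples never reach that sum.

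With uniform samples, start from the $k$ largest multipliers. Near rank $k$ they are spaced about $1/(k\sqrt L)$ apart, so changing $r$ of them costs about $r^2/(k\sqrt L)$. The $k$-th element gains about $\sqrt L$. We can therefore afford $r\asymp\sqrt{kL}$ changes, which is enough freedom to solve an equation with a constant times $\sqrt{kL}$ bits.

### 4.2. Coverage

**Theorem 4.2** (Hardness of nontrivial coverage). *Assume exponential LWE, and fix $\kappa<3/2$ and $\eta\in(0,1/2)$. Suppose a randomized algorithm runs in time $\exp(O(\log^\kappa|\mathcal I|))$ and, on every two-constraint instance, returns $\hat c$ with $F(\hat c)\ge\eta$ with probability at least $0.9$. Then there are two-constraint instances with arbitrarily large $m$ on which $F(\hat c)>1-\eta$ with probability at least $1/2$. These instances can be chosen to describe cardinality families.*

The proof is in Appendix C. In particular, no polynomial-time method achieves $\eta\le F(\hat c)\le1-\eta$ with probability $0.9$ on all such instances. The obstacle is computational: given exact maxima, a constant number of bootstrap replicates achieves any fixed coverage tolerance. The instances in the conclusion would even be solved by sorting, if the algorithm could recognize the family they describe.

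### 4.3. Width

**Theorem 4.3** (Hardness of approximating the critical value). *The following hold for two-constraint instances, with $o(\cdot)$ referring to $\epsilon\to0$.*

*(a) Under polynomial LWE, no $\epsilon$-calibration runs in time $(|\mathcal I|/\epsilon)^{O(1)}$.*

*(b) Under exponential LWE, no $\epsilon$-calibration runs in time*
$$|\mathcal I|^{O(1)}\exp\left(o(1)\cdot\frac{\sqrt{\epsilon^{-1}\log m}}{\log(1/\epsilon)}\right).$$
*The hard instances can be taken with $m=\epsilon^{-\Theta(1)}$, or with $\log m=\Theta(\epsilon^{-\gamma})$ for any fixed rational $\gamma\in(0,1)$.*

*(c) Under exponential LWE, no $\epsilon$-calibration runs in time $|\mathcal I|^{O(1)}\exp\big(o(\epsilon^{-1}/\log^2(1/\epsilon))\big)$.*

The proof, in Appendix D, applies Proposition 4.1 with $\epsilon=1/(10k)$.

## 5. A Nearly Matching Approximation Scheme

We now allow arbitrary $d$ and $\sigma$. For $\lambda>0$ define
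$$s_i=\lambda\sigma_i,\qquad p_i=2s_i\omega_i-s_i^2,\qquad V_\lambda=\max_{S\in\mathcal A\cup\{\varnothing\}}p(S).\tag{2}$$
Then $M^2=\sup_\lambda V_\lambda$.

For $u\subseteq[j]$, let $\mathrm{LP}_\lambda(j,u)$ maximize $p^\top z$ subject to $Az\le b$, $z\in[0,1]^m$, and $z_i=\mathbf 1\{i\in u\}$ for $i\le j$. Its *rounded solution* is the set of coordinates equal to one in an optimal vertex. Algorithm 1 branches in order of decreasing variance and stops when the rounding loss is small.

---

**Algorithm 1** Variance-Ordered Branch-and-Bound

**input** Instance $\mathcal I$, multipliers $\omega$, accuracy $\epsilon\in(0,1/2]$.

1. Set $\tau=\max_i\omega_i$. If $\tau\le0$, return $0$.
2. Let $\Lambda$ be the set of integer powers of $1+\epsilon$ in $[\tau/(m\sigma_1),\,2m\tau/\sigma_m]$.
3. Let $\ell\ge0$ be the largest profit of a rounded solution of $\mathrm{LP}_\lambda(0,\varnothing)$ over $\lambda\in\Lambda$.
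4. For each $\lambda\in\Lambda$, put $g_j=2d\tau s_{j+1}$, with $s_{m+1}=0$. Start with $j=0$ and $\mathcal U_0=\{\varnothing\}$. While $g_j>\epsilon\ell/2$:
   - Increase $j$ by one.
   - Solve $\mathrm{LP}_\lambda(j,u)$ and $\mathrm{LP}_\lambda(j,u\cup\{j\})$ for all $u\in\mathcal U_{j-1}$, and let $U_j$ be the largest value.
   - Let $\mathcal U_j$ consist of those prefixes whose value is at least $U_j-g_j$.
5. For each $\lambda$, let $S_\lambda$ be the rounded solution of the best LP at its last level. Return $\widetilde M=\max_\lambda T(S_\lambda)$.

---

**Theorem 5.1** (Approximation of a bootstrap replicate). *For every instance and every $\omega$, Algorithm 1 returns $(1-\epsilon)M\le\widetilde M\le M$. For $\delta\in(0,1/2)$, with probability at least $1-\delta$ over $\omega\sim N(0,I_m)$, the number of linear programs it solves is at most*
$$(|\mathcal I|/\epsilon)^{O(1)}\,(m/\delta)^{O(d)}\exp\left(O\big(d\sqrt{\epsilon^{-1}\log(m/\delta)}\big)\right).$$

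The proof is in Appendix E. Every surviving prefix extends to a near-optimal set, and many such prefixes shatter many sets of coordinates. A set of coordinates is shattered only if its profits fall in a small $\ell_1$ ball. We compare the probability of this event with the probability that the coordinates belong to the optimum, which avoids a union bound over all subsets of $[m]$.

**Corollary 5.2.** *For arbitrary instances and $\epsilon\in(0,1/2]$, there is an $\epsilon$-calibration running in time*
$$|\mathcal I|^{O(1)}m^{O(d)}\exp\left(O\big(d\sqrt{\epsilon^{-1}\log(m/\epsilon)}\big)\right)\ \le\ |\mathcal I|^{O(1)}m^{O(d)}e^{O(d/\epsilon)}.$$

The proof is in Appendix F. For fixed $d\ge2$, the first exponent matches Theorem 4.3(b) up to a factor $O(\log(1/\epsilon))$ in the regimes listed there. The second matches Theorem 4.3(c) up to $O(\log^2(1/\epsilon))$.

## 6. Limitations

The lower bounds are conditional, and we do not prove NP-hardness. The logarithmic gaps above remain, and we do not show that $3/2$ is the best exponent in Theorem 4.2. The constants in (1) are not optimized, so the results are asymptotic and we report no experiments.

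The hard instances have superpolynomially large coefficients. This is necessary for two-constraint instances, since dynamic programming computes $M$ exactly when the coefficients are polynomially bounded.

## Impact Statement

This work is theoretical. It identifies constraint systems on which efficient simultaneous inference must, under a cryptographic assumption, be either invalid or conservative.

## References

Applebaum, B., Cash, D., Peikert, C., and Sahai, A. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. *CRYPTO*, 2009.

Barvinok, A. and Samorodnitsky, A. Random weighting, asymptotic counting, and inverse isoperimetry. *Israel J. Math.*, 2007.

Beier, R. and Vöcking, B. Random knapsack in expected polynomial time. *J. Comput. Syst. Sci.*, 2004.

Beier, R. and Vöcking, B. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.

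Borst, S., Dadush, D., Huiberts, S., and Tiwari, S. On the integrality gap of binary integer programs with Gaussian data. *IPCO*, 2021.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Bringmann, K., Kulik, A., and Węgrzycki, K. Fine-grained complexity of approximating vector knapsack: A faster algorithm and equivalence with $k$-SUM in 2D. arXiv:2608.27600, 2026.

Bruna, J., Regev, O., Song, M. J., and Tang, Y. Continuous LWE. *STOC*, 2021.

Dey, S. S., Dubey, Y., and Molinaro, M. Branch-and-bound solves random binary IPs in polytime. *SODA*, 2021.

Doron-Arad, I., Kulik, A., and Manurangsi, P. Fine grained lower bounds for multidimensional knapsack. arXiv:2407.10146, 2024.

Frieze, A. M. and Clarke, M. R. B. Approximation algorithms for the $m$-dimensional 0–1 knapsack problem: Worst-case and probabilistic analyses. *Eur. J. Oper. Res.*, 1984.

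Impagliazzo, R. and Naor, M. Efficient cryptographic schemes provably as secure as subset sum. *J. Cryptology*, 1996.

Korte, B. and Schrader, R. On the existence of fast approximation schemes. *Nonlinear Programming 4*, 1981.

Kulik, A. and Shachnai, H. There is no EPTAS for two-dimensional knapsack. *Inf. Process. Lett.*, 2010.

Lyubashevsky, V., Palacio, A., and Segev, G. Public-key cryptographic primitives provably as secure as subset sum. *TCC*, 2010.

Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.

Mulmuley, K., Vazirani, U. V., and Vazirani, V. V. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

Pajor, A. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

Regev, O. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 2009.

Rényi, A. On the theory of order statistics. *Acta Math. Acad. Sci. Hungar.*, 1953.

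Vafa, N. and Vaikuntanathan, V. Symmetric perceptrons, number partitioning and lattices. *STOC*, 2025.

Xu, W., Qian, H., Yin, W., and Wang, X. Simultaneous confidence bounds for aggregated effects via exact subset optimization. *ICML*, 2026.

## A. Standard Facts

Write $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. Order statistics are listed in decreasing order. The concentration inequalities in (F1) and (F2) can be found in Boucheron et al. (2013).

**(F1)** If $f$ is a 1-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{a(f-\mathbb Ef)}\le e^{a^2/2}$ for all real $a$. Also $\mathbb P(f\le c+x)\ge\Phi(\Phi^{-1}(\mathbb P(f\le c))+x)$ for $x\ge0$.

**(F2)** Let $E_1,\dots,E_m$ be independent standard exponentials. The variables $j(E_{(j)}-E_{(j+1)})$, $j<m$, are independent standard exponentials (Rényi, 1953). An $a$-Lipschitz function of $(E_1,\dots,E_m)$ has variance at most $4a^2$.

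**(F3)** A set family $\mathcal N$ *shatters* $I$ if $\{S\cap I:S\in\mathcal N\}$ contains every subset of $I$. Every finite family $\mathcal N$ shatters at least $|\mathcal N|$ sets (Pajor, 1985).

**(F4)** The empirical distribution function $F_B$ of $B$ independent draws from $F$ satisfies $\mathbb P(\sup|F_B-F|>x)\le2e^{-2Bx^2}$ (Massart, 1990).

The function $M$ is 1-Lipschitz and $M\ge\omega_1$. For $1/2<u\le v<1$ this gives $c(u)\ge\Phi^{-1}(u)$ and, by (F1), $c(v)-c(u)\le\Phi^{-1}(v)-\Phi^{-1}(u)$. Hence every instance satisfies
$$\frac{c(v)}{c(u)}\le\frac{\Phi^{-1}(v)}{\Phi^{-1}(u)}.\tag{3}$$

## B. Proof of Proposition 4.1

Throughout, $n$ is large and (1) holds, so $k$ and $m$ are large as well. Put
$$Q=q^{n+1},\qquad r=\lfloor\sqrt{kL}/10\rfloor,\qquad\rho=\lceil2\log_2Q\rceil.$$
Since $q\le2n^6$, we have $\rho\le18n\log n$. Thus (1) gives $\rho\le r/10$ and $\sqrt k\le r\le k/10$.

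**Construction.** Write the first $n$ samples as a matrix $G\in\mathbb Z_q^{n\times n}$, with one row per sample, and a vector $\mathbf y\in\mathbb Z_q^n$. The matrix is invertible with probability $1-o(1)$, and we condition on this event. If it is singular, output any instance.

Transform each remaining sample $(\mathbf a,y)$ into
$$\mathbf x=(x_0,\dots,x_{n-1})=-G^{-\top}\mathbf a,\qquad x_n=y+\langle\mathbf x,\mathbf y\rangle\pmod q.$$
Read $x_0,\dots,x_n\in\{0,\dots,q-1\}$ as the digits of $Y=\sum_{j=0}^nx_jq^j$. This produces a list of $k^5$ integers in $[0,Q)$.

Independently for each $i\in[m]$, choose a weight $w_i$ of one of three types:

- $w_i=0$, with probability $2/5$;
- $w_i=Q$, with probability $2/5$;
- $w_i$ is a uniformly chosen entry of the list, with probability $1/5$.

Let $W=kQ$ and $\Gamma=\lfloor k/2\rfloor Q+\lfloor q/2\rfloor q^n$. The two constraints are
$$\sum_i(W+w_i)z_i\le kW+\Gamma,\qquad\sum_i(W-w_i)z_i\le kW-\Gamma.$$
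The coefficients are nonnegative and have $O(n\log n)$ bits, which gives the size and time bounds.

Adding the constraints gives $|S|\le k$. Every set of size below $k$ is feasible, because $w_i\le Q$ and $0\le\Gamma\le W$. A set of size $k$ is feasible exactly when $w(S)=\Gamma$. Thus
$$\mathcal A=\mathcal A_0\cup\{S:|S|=k,\ w(S)=\Gamma\}.\tag{4}$$

**Lemma B.1.** *For LWE samples, with probability $1-o(1)$, no set of size $k$ has weight $\Gamma$.*

*Proof.* There are at most $2n^{15}$ errors, and each exceeds $n$ in absolute value with probability at most $2e^{-n/2}$. Assume that none does. Write $\mathbf y=G\mathbf s+\mathbf e'$. A sample with error $e$ is transformed into digits satisfying
$$x_n\equiv\sum_{j<n}e'_jx_j+e\pmod q.\tag{5}$$

Suppose $|S|=k$ and $w(S)=\Gamma$. The list entries used by $S$, counted with multiplicity, sum to $\lfloor q/2\rfloor q^n$ modulo $Q$. Let $X_j$ be the sum of their $j$-th digits. The carries $f_0=0$ and $f_{j+1}=\lfloor(X_j+f_j)/q\rfloor$ lie in $[0,k]$ by induction. Comparing digits gives, modulo $q$,
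$$X_j\equiv-f_j\quad(j<n),\qquad X_n+f_n\equiv\lfloor q/2\rfloor.$$
Summing (5) over these entries yields
$$\lfloor q/2\rfloor\equiv f_n-\sum_{j<n}e'_jf_j+\sum e\pmod q.$$
The right side has absolute value at most $k(1+n^2+n)\le3n^5<\lfloor q/2\rfloor$. This is a contradiction. $\square$

**Lemma B.2.** *For uniform samples, with probability $1-O(k^{-3})$, there is a set $S$ with $[k-r]\subseteq S\subseteq[k+r]$, $|S|=k$ and $w(S)=\Gamma$.*

*Proof.* Given $(G,\mathbf y)$, the transformation of samples is a bijection. The list entries are therefore independent and uniform on $\{0,\dots,Q-1\}$. Draw a list index for each $i\le k+r$, whatever its type. These indices are distinct except with probability at most $2k^{-3}$. Given that they are, $w_1,\dots,w_{k+r}$ are independent, each with mean $Q/2-1/10$.

Let $\Gamma'=\Gamma-w([k-r])$. Then $|\mathbb E\Gamma'-rQ/2|\le Q$. By Hoeffding's inequality,
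$$|\Gamma'-rQ/2|\le(r/8+1)Q$$
except with probability $2e^{-r^2/(32k)}\le2e^{-L/3300}\le2k^{-3}$.

Consider the window $\{k-r+1,\dots,k+r\}$. Except with probability $e^{-\Omega(r)}$, it contains at least $3r/4$ indices of type $0$, at least $3r/4$ of type $Q$, and at least $\rho$ of list type. Condition on the types and on $\Gamma'$, and fix $\rho$ window indices of list type.

For nonempty subsets $X$ of these indices, the residues $w(X)\bmod Q$ are uniform. They are pairwise independent, since of two distinct subsets one has an index that the other lacks. By Chebyshev's inequality, some $X$ satisfies $w(X)\equiv\Gamma'\pmod Q$, except with probability $Q/(2^\rho-1)\le k^{-3}$.

The integer $a=(\Gamma'-w(X))/Q$ satisfies $|a-r/2|\le r/8+1+\rho\le r/4$. Hence both $a$ and $r-|X|-a$ lie in $[0,3r/4]$. Form $S$ from $[k-r]$, the set $X$, $a$ window indices of type $Q$, and $r-|X|-a$ window indices of type $0$. $\square$

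**Lemma B.3.** *With probability $1-O(k^{-3})$ over $\omega$,*
$$1.3\sqrt L\le\omega_{(k+r)}\le\omega_{(1)}\le1.5\sqrt L,\qquad\omega_{(k-r+1)}-\omega_{(k+r)}\le\frac{3r}{k\sqrt L}.$$
*On this event $M_0=P_{k-1}/\sqrt{k-1}$, where $P_j=\omega_{(1)}+\dots+\omega_{(j)}$.*

*Proof.* A union bound gives $\mathbb P(\omega_{(1)}>1.5\sqrt L)\le m^{-1/8}$. The number of coordinates above $1.3\sqrt L$ is binomial with mean at least $m^{0.15}\ge4k$. By Chebyshev's inequality it is below $2k$ with probability at most $4m^{-0.15}$.

The variables $E_i=-\log\bar\Phi(\omega_i)$ are standard exponentials. By (F2), $E_{(k-r+1)}-E_{(k+r)}$ is at most $1/(0.9k)$ times a sum of $2r-1$ independent standard exponentials. It is therefore at most $3r/k$, except with probability $e^{-\Omega(r)}$. The derivative of $-\log\bar\Phi$ at $x$ is at least $x$, which gives the spacing bound.

Finally, on this event $P_{j+1}/P_j\ge1+0.8/j>\sqrt{1+1/j}$ for $j<k$. Thus $P_j/\sqrt j$ is increasing for $j\le k$. $\square$

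*Proof of Proposition 4.1.* Part (i) follows from (4) and Lemma B.1.

For (ii), the weights are exchangeable and independent of $\omega$. Lemma B.2 therefore applies after the indices are relabeled by the ranks of $\omega$. Suppose that the events of Lemmas B.2 and B.3 both hold. The set $S$ is admissible, and it differs from the top $k$ indices by at most $r$ exchanges inside the window. Hence
$$\omega(S)\ge P_k-\frac{3r^2}{k\sqrt L}\ge P_{k-1}+1.27\sqrt L\ge\Big(1+\frac{0.8}{k-1}\Big)P_{k-1}.$$
Since $\sqrt{k/(k-1)}\le1+0.5/(k-1)$,
$$M\ge\frac{\omega(S)}{\sqrt k}\ge\frac{k-0.2}{k-0.5}\,M_0\ge\Big(1+\frac{0.3}k\Big)M_0.$$
The failure probability, jointly over the instance and $\omega$, is $O(k^{-3})$. By Markov's inequality, the failure probability given the instance exceeds $k^{-2}$ with probability $O(1/k)$. $\square$

## C. Proof of Theorem 4.2

**Lemma C.1.** *If (1) holds and $k=o(L^2)$, there are numbers $\nu=\nu(k,m)>0$ such that $k(M_0/\nu-1)\to0$ in probability.*

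*Proof.* The function $\psi(x)=\max\{\sqrt L,\bar\Phi^{-1}(e^{-x})\}$ is $L^{-1/2}$-Lipschitz on $(0,\infty)$. With $E_i=-\log\bar\Phi(\omega_i)$, the variable
$$M'=\max_{|S|=k-1}\frac1{\sqrt{k-1}}\sum_{i\in S}\psi(E_i)$$
is an $L^{-1/2}$-Lipschitz function of $(E_1,\dots,E_m)$. By (F2), its variance is at most $4/L$. Its mean $\nu$ is at least $\sqrt{(k-1)L}$, so $kM'/\nu$ has variance $O(k/L^2)=o(1)$. On the event of Lemma B.3, $M'=M_0$. $\square$

*Proof of Theorem 4.2.* We may assume $\kappa\ge1$. Choose a rational $\kappa'\in(\kappa,3/2)$, and for each $n$ set
$$m=\lceil\exp(n^{1/\kappa'})\rceil,\qquad k=\lceil L^2/\log L\rceil.$$
Then (1) holds for large $n$, because $\sqrt{kL}\ge L^{3/2}/\sqrt{\log L}$ and $n\le L^{\kappa'}$. Also $k=o(L^2)$.

Consider the following test. Build the instance of Proposition 4.1 and run the algorithm to obtain $\hat c$. Draw a fresh Gaussian vector $\omega'$, compute $M_0(\omega')$ by sorting, and accept if
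$$\hat c>(1+0.15/k)M_0(\omega').$$
The test takes time $\exp(O(L^\kappa))=2^{o(n)}$. By Lemma C.1, with probability $1-o(1)$ its threshold lies between $c_-=(1+0.1/k)\nu$ and $c_+=(1+0.2/k)\nu$.

Suppose the samples are uniform. On an instance satisfying Proposition 4.1(ii),
$$F(c_+)\le k^{-2}+\mathbb P\big((1+0.3/k)M_0\le c_+\big)=o(1).$$
So $F(\hat c)\ge\eta$ forces $\hat c>c_+$, and the test accepts with probability at least $0.9-o(1)$.

Now suppose the samples are LWE samples and the conclusion of the theorem fails. With probability $1-o(1)$ the instance describes $\mathcal A_0$. For all large $m$ the algorithm then returns $F_0(\hat c)\le1-\eta$ with probability above $1/2$. Since $F_0(c_-)\to1$, this event forces $\hat c<c_-$. The test accepts with probability at most $1/2+o(1)$.

The acceptance probabilities differ by at least $0.4-o(1)$, contrary to exponential LWE. $\square$

## D. Proof of Theorem 4.3

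Suppose (1) holds, and let $\epsilon=1/(10k)$. Run an $\epsilon$-calibration on the instance of Proposition 4.1 to obtain $\hat c$. Run it also on $\mathcal A_0$, described by its cardinality constraint written twice, to obtain $\hat c_0$. Accept if $\hat c>(1+\epsilon)\hat c_0$. Both runs succeed with probability at least $0.8$; assume that they do.

In case (i) of the proposition, $\hat c\le(1+\epsilon)c_0^*\le(1+\epsilon)\hat c_0$, so the test rejects.

In case (ii), $F_0\big(c^*/(1+0.3/k)\big)\ge1-\alpha-k^{-2}$. By (3), for large $k$,
$$c^*\ge(1+0.3/k)\,c_0(1-\alpha-k^{-2})\ge(1+0.25/k)\,c_0^*>(1+\epsilon)^2c_0^*,$$
so the test accepts. The test is thus a distinguisher. It costs $m^{O(1)}$ plus two calibrations, and it remains to choose the parameters.

*(a)* Take $k=n^3$ and $m=k^{10^4}$. Then (1) holds and the total time is $n^{O(1)}$.

*(b)* Let $m(k)=k^{10^4}$ or $m(k)=\lceil e^{k^\gamma}\rceil$. Take the least $k$ with $\sqrt{k\log m(k)}\ge10^4n\log n$. For large $n$, (1) holds and
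$$\sqrt{kL}=\Theta(n\log n),\qquad\log k=\Theta(\log n),\qquad L=o(n).$$
The total time is $e^{O(L)+o(n)}=2^{o(n)}$.

*(c)* Fix a rational $\gamma>0$, and take $m=\lceil e^{\gamma n}\rceil$ and $k=\lceil10^8\gamma^{-1}n\log^2n\rceil$. Then (1) holds and $k/\log^2k=O_\gamma(n)$. The total time is $e^{C\gamma n+o(n)}$, with $C$ independent of $\gamma$. A small enough $\gamma$ contradicts exponential LWE. $\square$

## E. Proof of Theorem 5.1

Write $\mathcal F=\mathcal A\cup\{\varnothing\}$ and $\mu=\mathbb EM$. The first lemma is a version of the bound of Barvinok and Samorodnitsky (2007).

**Lemma E.1.** *Let $\xi_i=\min(\zeta_i,\log m)$, where the $\zeta_i$ are independent standard exponentials. Every nonempty family $\mathcal H$ of subsets of $[m]$ satisfies $\log|\mathcal H|\le1+\mathbb E\max_{I\in\mathcal H}\xi(I)$.*

*Proof.* The expectation $\mathbb E\max(x,y+\zeta_1)$ equals $x+e^{y-x}$ if $x\ge y$, and $y+1$ otherwise. In both cases it is at least $\log(e^x+e^y)$. Split $\mathcal H$ according to membership of the last index. Jensen's inequality and induction on the number of indices give $\mathbb E\max_I\zeta(I)\ge\log|\mathcal H|$. Truncation costs at most $m\,\mathbb E(\zeta_1-\log m)_+=1$. $\square$

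**Lemma E.2** (Near-optimal prefixes). *Fix $\lambda>0$, $j\in[m]$, $D\ge1$ and $t\ge\sqrt{2\log m}$. In the notation of (2), let*
$$\mathcal N=\{S\cap[j]:S\in\mathcal F,\ p(S)\ge V_\lambda-Ds_j\}.$$
*Then, for a universal constant $C$,*
$$\mathbb E\Big[|\mathcal N|^{1/2}\,\mathbf 1\{\max_i\omega_i\le t\}\Big]\le\exp\Big(CDt+C\mu\sqrt{D/\max(s_j,1)}\Big).$$

*Proof.* Write $s=s_j$, $\Delta=Ds$ and $V=V_\lambda$. Let $S^*$ be an optimal set, chosen by a fixed rule. Let $\mathcal H$ be the family of sets shattered by $\mathcal N$. It is closed under taking subsets, and $|\mathcal H|\ge|\mathcal N|$ by (F3).

*Step 1: raising the multipliers.* Take $\xi$ as in Lemma E.1, independent of $\omega$. For $i\le j$ put $h_i=\xi_is/(8ts_i)$, so that $h_i\le\xi_i/(8t)\le t$. For $J\subseteq[j]$, let $\omega^J$ be obtained by adding $h_i$ to $\omega_i$ for each $i\in J$. This raises $p_i$ by $\xi_is/(4t)$. Call $J$ *good* if $J\in\mathcal H$ and some optimal set for $\omega^J$ contains $J$.

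Given $I\in\mathcal H$, let $S'$ be optimal for $\omega^I$ and put $J=I\cap S'$. Undoing the increases on $I\setminus J$ preserves the value of $S'$ and raises no other value. So $J$ is good. Since $I$ is shattered, some $S\supseteq I$ in $\mathcal F$ has $p(S)\ge V-\Delta$. Comparing $S$ with $S'$ at $\omega^I$ gives
$$V-\Delta+\frac{s\,\xi(I)}{4t}\le V+\frac{s\,\xi(J)}{4t},$$
that is, $\xi(I)\le\xi(J)+4Dt$. Lemma E.1 and Jensen's inequality now yield
$$|\mathcal N|^{1/2}\le e^{1/2+2Dt}\ \mathbb E_\xi\sum_{J\text{ good}}e^{\xi(J)/2}.\tag{6}$$

*Step 2: the probability that a set is good.* Fix $J\subseteq[j]$ of size $r\ge1$, and condition on $\xi$ and on the multipliers outside $J$. Let $K\subseteq(-\infty,t]^J$ be the set of values of $\omega_J$ for which $J$ is good. We may assume that $K$ is nonempty.

For $u\subseteq J$, let $v_u$ be the maximum of $p(S\setminus J)$ over $S\in\mathcal F$ with $S\cap J=u$. It does not depend on $\omega_J$. At a point of $K$ the set $J$ is shattered, so all the numbers $v_u+p(u)$ lie in an interval of length $\Delta$.

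If $p$ and $p'$ are the profits at two points of $K$, then $(p-p')(u)$ varies by at most $2\Delta$ as $u$ ranges over subsets of $J$. This variation equals $\sum_{i\in J}|p_i-p'_i|$. The profits thus lie in an $\ell_1$ ball of radius $2\Delta$, and
$$\operatorname{vol}(K)\le\frac{(2\Delta)^r}{r!}\prod_{i\in J}\frac1{s_i}.$$

Let $x\in K$. If $\omega_i>x_i+h_i$ for all $i\in J$, then every optimal set contains $J$. Since $x_i\le t$ and $0\le h_i\le t$,
$$\phi(x_i)\le e^{2th_i}\phi(x_i+h_i)\le e^{\xi_i/4}\,\mathbb E\big[\omega_i^+\mathbf 1\{\omega_i>x_i+h_i\}\big],$$
where we used $\phi(y)=\int_y^\infty z\phi(z)\,dz$. The Gaussian density on $K$ is therefore at most
$$e^{\xi(J)/4}\ \mathbb E_{\omega_J}\Big[\mathbf 1\{J\subseteq S^*\}\prod_{i\in J}\omega_i^+\Big].$$
Multiply by the volume and integrate over the other multipliers:
$$\mathbb P\big(J\text{ good},\ \max_i\omega_i\le t\ \big|\ \xi\big)\le e^{\xi(J)/4}\,\frac{(2\Delta)^r}{r!}\ \mathbb E\Big[\mathbf 1\{J\subseteq S^*\}\prod_{i\in J}\frac{\omega_i^+}{s_i}\Big].$$
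This also holds for $J=\varnothing$.

Put $H=\sum_{i\in S^*\cap[j]}\omega_i^+/s_i$. The sum over $r$-element sets $J$ of the quantity inside the last expectation is at most $H^r/r!$. Moreover $\mathbb Ee^{3\xi_i/4}\le4$. By (6), the expectation in the lemma is at most
$$e^{1/2+2Dt}\ \mathbb E\sum_{r\ge0}\frac{(8\Delta H)^r}{(r!)^2}\ \le\ e^{1/2+2Dt}\ \mathbb E\exp\big(2\sqrt{8\Delta H}\big).\tag{7}$$

*Step 3: two bounds on $H$.* By downward closure, $p_i\ge0$ and hence $\omega_i>0$ for all $i\in S^*$. Let $R^2=\sum_{i\in S^*}s_i^2$. Then $0\le p(S^*)\le2MR-R^2$, so $R\le2M$ and
$$H\le s^{-2}\sum_{i\in S^*}s_i\omega_i\le2M^2/s^2.$$

Next, let $Z\in\mathcal A$ be a set on which the $\sigma_i$ are within a factor two of each other. Testing $M$ on $\{i\in Z:\omega_i>0\}$ gives $\sum_{i\in Z}\omega_i^+\le2\sqrt{|Z|}\,M$ for every $\omega$. Taking expectations shows that $\sqrt{|Z|}\le2\sqrt{2\pi}\,\mu$. Thus $\sum_{i\in Z}\omega_i^+\le11\mu M$ for all such $Z$ and all $\omega$. Splitting $S^*\cap[j]$ into the classes $2^ls\le s_i<2^{l+1}s$, $l\ge0$, gives
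$$H\le22\mu M/s.$$

Use the first bound if $s\ge1$ and the second otherwise. In both cases
$$2\sqrt{8\Delta H}\le a(\mu+M),\qquad a=14\sqrt{D/\max(s,1)}.$$
By (F1), $\mathbb Ee^{a(\mu+M)}\le e^{2a\mu+a^2/2}$. Since $a^2\le196D$ and $t\ge1$, substitution in (7) proves the lemma. $\square$

*Proof of Theorem 5.1.* The case $\tau\le0$ is immediate, so assume $\tau>0$.

*Accuracy.* If $T(S)>0$, put $\lambda_S=T(S)/\sqrt{\sum_{i\in S}\sigma_i^2}$. Then
$$p(S)=T(S)^2\big(1-(1-\lambda/\lambda_S)^2\big).$$
If $T(S)\le0$, then $p(S)\le0$. Hence $V_\lambda\le M^2$ for all $\lambda$. Since $\tau\le M\le\sqrt m\,\tau$, the grid contains a point of $[\lambda_S,(1+\epsilon)\lambda_S]$ for a maximizer $S$ of $T$. At this point $V_\lambda\ge(1-\epsilon^2)M^2$.

An LP vertex has at most $d$ fractional coordinates, and $p_i\le\min(2s_i\tau,\tau^2)$. Rounding at level $j$ therefore produces a feasible set and loses at most $\min(g_j,d\tau^2)$. In particular,
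$$(1-\epsilon^2)M^2-d\tau^2\le\ell\le M^2,\qquad U_j-g_j\le V_\lambda.\tag{8}$$
The prefix of an optimal set has LP value at least $V_\lambda$, so it is never discarded, and $U_j\ge V_\lambda$. At termination $p(S_\lambda)\ge V_\lambda-\epsilon\ell/2$. At the grid point found above, $p(S_\lambda)\ge(1-\epsilon)M^2$, and hence $T(S_\lambda)\ge(1-\epsilon)M$. Clearly $\widetilde M\le M$.

*Number of linear programs.* Let $t=\sqrt{2\log(4m/\delta)}$. Each of the events
$$\{\tau>t\},\qquad\{0<\tau<\delta/(4m)\},\qquad\{M<\mu-t\}$$
has probability at most $\delta/4$. Assume that none occurs. Then $\Lambda$ lies in a deterministic set $\Lambda_0$ of size $O\big(\epsilon^{-1}\log(m\sigma_1/(\delta\sigma_m))\big)$.

By rounding, each prefix in $\mathcal U_j$ extends to a feasible set of profit at least $U_j-2g_j\ge V_\lambda-4dts_j$. So $\mathcal U_j$ is contained in the family $\mathcal N$ of Lemma E.2 with $D=4dt$.

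We claim that every pair $(\lambda,j)$ with $j\ge1$ that the algorithm reaches satisfies
$$\mu^2/\max(s_j,1)\le16dt\,(t+1/\epsilon).\tag{9}$$
This is clear if $\mu^2\le16dt^2$. Otherwise $M\ge3\mu/4$, and (8) gives $\ell\ge\mu^2/4$. Level $j$ is reached only if $2d\tau s_j>\epsilon\ell/2$. Thus $s_j\ge\epsilon\mu^2/(16dt)$, which proves (9).

The pairs in $\Lambda_0\times[m]$ satisfying (9) form a deterministic set. For each of them, the exponent in Lemma E.2 is $O(dt^2+dt/\sqrt\epsilon)$. By Markov's inequality and a union bound, outside a further event of probability $\delta/4$, all of them satisfy
$$|\mathcal N|\le\big(4m|\Lambda_0|/\delta\big)^2\exp\big(O(dt^2+dt/\sqrt\epsilon)\big).$$
There are at most $m|\Lambda_0|$ levels, and each retained prefix generates at most two linear programs. This gives the stated bound. $\square$

## F. Proof of Corollary 5.2

Let $\epsilon'$ be the reciprocal of an integer and a sufficiently small constant multiple of $\epsilon$. Draw $B=2/\epsilon'^2$ independent multiplier vectors. Let $\bar c$ be the empirical $(1-\alpha+\epsilon')$-quantile of their exact maxima. By (F4) and (3), with probability at least $1-2e^{-4}$,
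$$c^*\le\bar c\le c(1-\alpha+2\epsilon')\le(1+O(\epsilon'))\,c^*.$$

Run Algorithm 1 on each vector with accuracy $\epsilon'$, and divide its output by $1-\epsilon'$, as Xu et al. do for their FPTAS. The same empirical quantile of these values lies in $[\bar c,\bar c/(1-\epsilon')]$, and hence in $[c^*,(1+\epsilon)c^*]$.

Apply Theorem 5.1 with $\delta=1/(20B)$, and abort if any run exceeds its bound. The total failure probability is at most $2e^{-4}+1/20<0.1$.

To work in finite precision, round the multipliers down to a number of bits polynomial in $|\mathcal I|/\epsilon$. This changes $M$ by an exponentially small amount, which can be added to the output since $c^*\ge\Phi^{-1}(1-\alpha)>0$. It changes each $p(S)$ by at most $s_m$, so the count in Appendix E holds with $D=6dt$. Each linear program then takes time polynomial in $|\mathcal I|/\epsilon$.

The factor $\epsilon^{-O(d)}$ is absorbed by the exponential, which gives the first bound. The second follows from $\sqrt{xy}\le x+y$. $\square$
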